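# A Short Proof of the Logarithmic Bound for Euclidean Single-Sink Link Installation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-sink link-installation problem, every source sends its demand along one path to a common sink, and capacity is bought in whole cables from a fixed list of types. Salman, Cheriyan, Ravi and Subramanian showed that for points in the Euclidean plane the problem can be approximated within a factor $O(\min\{\log (D/u_1),\ \log(\ell_{max}/\ell_{min})\})$. Here $D$ is the total demand, $u_1$ is the capacity of the thinnest and cheapest cable, and $\ell_{max}$ and $\ell_{min}$ are the largest and smallest distances between nodes. Logarithms are taken to be at least 1.

We give a short, self-contained proof of this theorem by a deterministic polynomial-time algorithm. The algorithm pairs up nodes, shifts demand within the pairs in two opposite ways, and recurses on both instances. Since the two instances average to the original one, at least one of them is no more expensive in a linearized cost model. The proof needs no grids, moats, tree embeddings, linear programs or random choices.

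**Keywords:** Buy-at-bulk Network Design, Approximation Algorithms
**AMS Subject Classification:** 68W25, 90B10

## 1 Introduction

### 1.1 The problem

A wind farm must bring the output of its turbines to one substation. Power lines come in a few sizes, and a line with ten times the capacity may cost only three times as much per mile. It can therefore pay to send the output of a turbine on a detour, so that it shares a large line with its neighbors. The designer must choose a route for each turbine and lay enough lines along every route, at the least total cost.

This is the single-sink link-installation problem, also called single-sink buy-at-bulk network design. It contains the Steiner tree problem and is NP-hard. The main theorem of Salman, Cheriyan, Ravi and Subramanian [SCRS 98, Theorem 4.1] is a logarithmic performance guarantee for Euclidean instances. Our purpose is to prove that theorem as simply as we can.

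### 1.2 Our results

We show that, for any metric and any source set $S$, a deterministic polynomial-time algorithm has performance guarantee $O(\log \min\{|S|, D/u_1\})$ (Theorem 4.2). The Euclidean theorem (Theorem 4.1) follows by comparing areas of disks. Demands are indivisible, and they may be arbitrary positive integers, written in binary.

The proof rests on one observation. Suppose two nodes hold demands $a\le b$. Moving $a$ units between them, in one direction or the other, produces

$$(0,\ a+b)\qquad\text{or}\qquad(2a,\ b-a).$$

The two moves have the same price, and their outcomes average to $(a,b)$. Now take many disjoint pairs. Apply the first move to half of them and the second move to the rest, and form a second instance by reversing every move. *Both* instances have lost a constant fraction of their sources, so we can afford to recurse on both. *At least one* has no larger optimum, because the linearized optimum is concave in the demands.

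The contribution is the proof. Better guarantees are known, and our algorithm is slower than the original one.

### 1.3 Previous work

The proof in [SCRS 98] grids the plane at successive scales, with a special routing rule near the sink. It pays for each scale with a two-case moat bound applied to nine families of moats, and it treats the finest scale separately. We use none of these steps. (The estimate given there for the finest scale charges each source at least one cable, and it yields the stated bound when $|S|=O(D/u_1)$. Our first step takes care of the remaining case of many small demands.)

Constant-factor algorithms for general metrics [GMM 01, T 02, GKR 03, GP 12] imply the theorem. They have more to do: they select geometrically separated cost scales, and then build and analyze the network layer by layer. Guarantees logarithmic in the number of nodes or sources follow from tree embeddings [AA 97, FRT 04], online spanners [GRTU 17] or LP rounding [GH 26].

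The closest work is the randomized $O(\log |S|)$-approximation of Meyerson, Munagala and Plotkin [MMP 08] for the cost-distance problem. They repeatedly compute a minimum-cost matching and merge each pair at an endpoint chosen with probability proportional to its demand. Chekuri, Khanna and Naor [CKN 01] made this method deterministic by means of a linear program. Goel and Estrin [GE 03] obtained an $O(\log D)$ guarantee from repeated matching.

We borrow the following ideas, and we prove everything that we use.

- The linearized cost, the bound on pairs from an optimal tree, and the preservation of demand on average come from [MMP 08].
- Pricing a pair by its lighter node is from [CKN 01]. Choosing pairs greedily is as in Held and Perner [HP 25].
- Lemma 3.1 is essentially the argument for the structure theorem [SCRS 98, Theorem 3.2]. Lemma 3.2 is a routine rerouting bound; compare [P 26, Lemma 3].
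- Collecting small demands along a tree is standard [HRS 04, GKR 03].

The step that we have not seen elsewhere is the use of two opposite batches of moves, each of which removes many sources. It is reminiscent of pipage rounding [AS 04]. It replaces both the biased random choices of [MMP 08] and the linear program of [CKN 01] by the average of two numbers.

## 2 Preliminaries

### 2.1 Formalizing the problem

We are given a complete graph on a node set $V$ with metric edge lengths $dist$, a sink $t$, and a nonempty set $S\subseteq V\setminus\{t\}$ of sources. Each source $v$ has a positive integer demand $dem_v$, and $D=\sum_{v\in S} dem_v$. Cable type $i\in\{1,\dots,q\}$ has capacity $u_i>0$ and cost $c_i\ge 0$ per unit length. As in [SCRS 98], type 1 has both the smallest capacity and the smallest cost.

A solution chooses one path to $t$ for each source. On every edge it installs whole cables whose total capacity covers the demand routed through that edge. Let $C^*$ be the minimum cost of a solution. Inside $O(\cdot)$, every logarithm is taken to be at least 1.

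### 2.2 A linearized cost

Let $r_i=c_i/u_i$, and for $a>0$ put

$$g(a)=\min_i\,(c_i+r_i a).$$

The function $g$ is nondecreasing and at least $c_1$.

A *load vector* $w$ assigns a nonnegative number to each node other than $t$. A node $v$ is *loaded* if $w_v>0$. The demands form a load vector $dem$.

A *link* is a pair $(e,i)$ of an edge and a cable type, and a *network* is a set $H$ of links. Give the link $(e,i)$ length $r_i\,dist(e)$. Let $d_H(v)$ be the resulting distance from $v$ to $t$ in $H$, which may be infinite. Define

$$cost(H,w)=\sum_{(e,i)\in H}c_i\,dist(e)+\sum_{v\text{ loaded}}w_v\,d_H(v),\qquad F(w)=\min_H\,cost(H,w).$$

For fixed $H$ the cost is affine in $w$. Taking $H$ optimal for $w$, we get for load vectors $w^+$ and $w^-$:

$$w=\tfrac12(w^++w^-)\quad\Longrightarrow\quad \min\{F(w^+),F(w^-)\}\le F(w).\tag{1}$$

## 3 Structure of Solutions

We first check that networks and solutions have the same cost up to a factor of two.

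**Lemma 3.1** *(a) If $cost(H,w)$ is finite, we can compute a tree $T$, rooted at $t$ and containing all loaded nodes, such that*

$$\sum_{e\in T}dist(e)\,g(f_e)\le cost(H,w),$$

*where $f_e>0$ is the total load below $e$. For $w=dem$ this gives a solution of cost at most $cost(H,dem)$.*

*(b) $F(dem)\le 2C^*$.*

**Proof:** (a) Take a shortest-path tree of $H$ rooted at $t$, and let $T$ be the union of its paths from the loaded nodes. A link $(e,i)$ of $T$ contributes $dist(e)(c_i+r_if_e)\ge dist(e)\,g(f_e)$ to $cost(H,w)$. To obtain a solution, route along $T$ and install on each edge $e$ a total of $\lceil f_e/u_j\rceil$ cables of a type $j$ attaining $g(f_e)$. They cost at most $c_j+r_jf_e=g(f_e)$ per unit length.

(b) Take an optimal solution. Consider an edge $e$ that carries flow $f_e>0$ on cables costing $\gamma_e$ per unit length in total. Put $(e,i)$ into $H$, where $i$ has the smallest $r_i$ among the types installed on $e$. Then $c_i\le\gamma_e$. Also $r_if_e\le\gamma_e$, since each unit of installed capacity costs at least $r_i$. Bounding $d_H(v)$ by the path of $v$ in the solution gives $cost(H,dem)\le\sum_e 2\gamma_e\,dist(e)\le2C^*$. □

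Let $\mathbf 1_v$ be the unit load at $v$, with $\mathbf 1_t=0$. A *move* of $a>0$ units from $x$ to $y$ changes a load vector $z+a\mathbf 1_x$ into $z+a\mathbf 1_y$, where $z\ge0$. The *price* of the move is $dist(x,y)\,g(a)$. Its *link* is $(xy,i)$, for a type $i$ attaining $g(a)$. The reverse of a move is a move with the same price and link.

**Lemma 3.2** *Suppose that a sequence of moves with total price $P$ and link set $L$ leads from $w$ to $w'$. Then for every network $H$,*

$$cost(H\cup L,w)\le cost(H,w')+P.$$

*Moreover, $F(w')\le F(w)+P$.*

**Proof:** By induction it suffices to treat one move. Adding its link $(xy,i)$ to $H$ costs at most $c_i\,dist(x,y)$ and increases no distance. It also gives $d_{H\cup L}(x)\le d_H(y)+r_i\,dist(x,y)$. So the $a$ units at $x$ pay at most $r_ia\,dist(x,y)$ more than they paid at $y$. This proves the first claim. The second is the first, applied to the reversed sequence and a network optimal for $w$. □

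## 4 Euclidean case – an approximation algorithm

Our goal is the following theorem.

**Theorem 4.1 ([SCRS 98])** *Suppose that the nodes are distinct points in the plane with Euclidean distances, the largest being $\ell_{max}$ and the smallest $\ell_{min}$. Then the single-sink link-installation problem can be approximated in deterministic polynomial time within a factor*

$$O\Big(\min\Big\{\log\frac{D}{u_1},\ \log\frac{\ell_{max}}{\ell_{min}}\Big\}\Big).$$

We derive it from a statement about all metrics.

**Theorem 4.2** *Let $K=\max\{1,\min\{|S|,D/u_1\}\}$. For any metric, a solution of cost at most $(10\lceil\log_{8/7}K\rceil+78)\,C^*$ can be found in deterministic polynomial time.*

### 4.1 The algorithm

Given a load vector $w$, define the *price of a pair* of nodes, each loaded or equal to $t$, by

$$p(x,y)=dist(x,y)\,g(\min\{w_x,w_y\}).$$

In this formula $w_t$ is read as $\infty$. The algorithm has three steps.

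**Step 1.** Root a minimum spanning tree $M$ of $S\cup\{t\}$ at $t$. Starting with the loads $dem$, visit the sources, children before parents. If the current load of the visited node is less than $u_1$, move all of it to the parent. Let $\bar w$ be the final load vector and $L_0$ the set of links of these moves.

**Step 2.** Compute the network $H=L_0\cup\text{Connect}(\bar w)$, using the procedure below.

**Step 3.** Turn $H$ into a solution by Lemma 3.1(a).

**Procedure** $\text{Connect}(w)$. Let $k$ be the number of loaded nodes. If $k\le7$, move every load directly to $t$ and return the links of these moves. Otherwise let $m=\lfloor k/8\rfloor$ and proceed as follows.

1. Form $2m$ disjoint pairs, each time taking the cheapest pair of loaded nodes that are not yet paired.
2. A pair with loads $a\le b$ can be *merged* to $(0,a+b)$ or *mirrored* to $(2a,b-a)$. Either change is a move of $a$ units, and its price is the price of the pair. Let $L$ be the set of links of these moves.
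3. Obtain $w^+$ from $w$ by merging the first $m$ pairs and mirroring the other $m$. Obtain $w^-$ by mirroring the first $m$ and merging the other $m$.
4. Return whichever of $L\cup\text{Connect}(w^+)$ and $L\cup\text{Connect}(w^-)$ has the smaller value of $cost(\cdot,w)$.

Mirroring may split a load, but the moves serve only to select links. The actual routes are chosen in Step 3, where each source receives a single path.

### 4.2 A cycle lower bound

One lower bound pays for all the moves.

**Proposition 4.3** *Let $U$ be a set of at least two nodes, each loaded under $w$ or equal to $t$. Then $U$ has a cyclic order in which the prices of the $|U|$ consecutive pairs sum to at most $2F(w)$. In particular, some pair in $U$ has price at most $2F(w)/|U|$.*

**Proof:** Apply Lemma 3.1(a) to a network optimal for $w$, and list $U$ in depth-first order of the resulting tree $T$. Let $x,y$ be cyclically consecutive, and let $T[x,y]$ be the tree path between them. Each edge $e$ of this path has one of $x,y$ below it, so $f_e\ge\min\{w_x,w_y\}$. By the triangle inequality,

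$$p(x,y)\le\sum_{e\in T[x,y]}dist(e)\,g(f_e).$$

The nodes of $U$ below any edge are consecutive in the order, so each edge lies on at most two of these paths. Summing gives at most $2\sum_{e\in T}dist(e)\,g(f_e)\le 2F(w)$. □

### 4.3 The performance ratio

**Lemma 4.4** *Let $h\ge0$ be an integer, and suppose that $w$ has $k<7+(8/7)^h$ loaded nodes. Then $\mathrm{Connect}(w)$ has recursion depth at most $h$, and*

$$cost(\mathrm{Connect}(w),w)\le(h+7)\,F(w).$$

**Proof:** We use induction on $h$. Suppose first that $k\le7$, as is always the case when $h=0$. Proposition 4.3 with $U=\{v,t\}$ shows that each move to $t$ has price at most $F(w)$. Lemma 3.2, with $H=\emptyset$ and $w'=0$, then gives cost at most $7F(w)$.

Now let $k\ge8$. Whenever a pair is chosen, more than $k-4m\ge k/2$ loaded nodes are unpaired. By Proposition 4.3 the chosen pair has price at most $4F(w)/k$. Hence the $2m$ pairs have total price at most $F(w)$.

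Each of $w^+$ and $w^-$ merges $m\ge(k-7)/8$ pairs and loads no new node. So each has at most

$$k-m\le 7+\tfrac78(k-7)<7+(8/7)^{h-1}$$

loaded nodes, and the induction hypothesis applies to both.

Since $w=\frac12(w^++w^-)$, by (1) one of them, say $w'$, has $F(w')\le F(w)$. By Lemma 3.2,

$$cost(L\cup\text{Connect}(w'),w)\le F(w)+(h+6)F(w')\le(h+7)F(w).$$

The procedure returns a network that costs no more than this one. □

**Proof of Theorem 4.2:** Apply Proposition 4.3 to $w=dem$ and $U=S\cup\{t\}$. The cycle contains a spanning tree of $U$, and $g\ge c_1$, so

$$c_1\sum_{e\in M}dist(e)\le 2F(dem)\le4C^*.$$

Step 1 makes at most one move on each edge of $M$. Each move is of $a<u_1$ units, so $g(a)\le c_1+r_1a\le2c_1$. The total price of Step 1 is therefore at most $8C^*$. By Lemmas 3.2 and 3.1(b), $F(\bar w)\le F(dem)+8C^*\le10C^*$.

Every node loaded under $\bar w$ is a source with load at least $u_1$, so there are at most $K$ such nodes. Lemma 4.4 thus applies with $h=\lceil\log_{8/7}K\rceil$. By Lemma 3.2,

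$$cost(H,dem)\le 8C^*+(h+7)F(\bar w)\le(10h+78)\,C^*,$$

and the solution found in Step 3 costs no more.

There are fewer than $2^{h+1}=O(|S|^{5.2})$ calls to Connect. Each one only selects pairs and computes shortest paths, and all loads are integers between $0$ and $D$. So the running time is polynomial. □

**Proof of Theorem 4.1:** The open disks of radius $\ell_{min}/2$ around the sources are disjoint. They lie in the disk of radius $\ell_{max}+\ell_{min}/2$ around $t$. Comparing areas gives $|S|\le(1+2\ell_{max}/\ell_{min})^2$. Now apply Theorem 4.2. □

We note two details about the Euclidean model. First, the algorithm uses only the nodes of $S\cup\{t\}$, while the analysis allows any finite $V$ containing them. So the guarantee also holds against solutions with junctions at arbitrary points of the plane. Second, square roots can be avoided by running the algorithm with rectilinear distances, which loses at most a further factor $\sqrt2$.

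## 5 Open problems

The algorithm explores both $w^+$ and $w^-$ because it cannot evaluate $F$. A simple combinatorial rule for choosing a good branch would leave only $O(\log K)$ recursive calls. It would also be interesting to know whether opposite moves can give a constant-factor algorithm with an equally short analysis.
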